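\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DontPrintSemicolon
\let\hat\widehat
\let\tilde\widetilde
\newcommand{\veps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{The Price of Online Access in MDPs with\\ Trajectory-Level Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many safety requirements in reinforcement learning concern the whole trajectory: a temporal rule must be obeyed, or several budgets must all be respected with high probability. For a constraint on an expected sum of per-step costs, Liu, Li and Yang showed that online learning is as easy as learning with a generative model. We determine the minimax sample complexity of both access models, up to logarithmic factors, when the reward and the cost are arbitrary known functions of the trajectory with values in $[0,1]$. Let $\xi=\veps$ under relaxed feasibility and $\xi=\veps\zeta$ under strict feasibility, where $\zeta$ is the Slater constant. With a generative model the answer is $\tilde\Theta(SAH^2/\xi^2)$ transitions, however much of the past the specification remembers. Online, for specifications with $m$ bits of memory, it is $\tilde\Theta(\min\{m+1,S,H\}\,SAH^2/\xi^2)$ transitions. Neither bound has a burn-in term. The two access models therefore differ by a factor as large as the horizon, at which point an entire episode is worth a single query. The full gap appears for a chance constraint on two additive budgets, while for one budget there is no gap.
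\end{abstract}

\section{Introduction}

A constrained Markov decision process (CMDP) \cite{altman} expresses safety as a bound on an expected sum of per-step costs. Requirements met in practice often have a different form. A vehicle should finish its route within both its energy and its time budget, with probability $0.99$. A treatment should never combine two drugs that interact. A robot should return every tool that it has taken. Each of these bounds the probability of an event determined by the whole trajectory, and checking it requires memory.

The statistical theory is sharp for the additive form. Vaswani, Yang and Szepesv\'ari \cite{vaswani} settled the discounted case with a generative model, which returns a transition from any requested state and action. Liu, Li and Yang \cite{liu} treated online episodic learning with $S$ states, $A$ actions and horizon $H$. For per-step rewards and costs in $[0,1]$, they showed that $\tilde O(SAH^3/\veps^2)$ episodes suffice if a violation of $\veps$ is tolerated (\textbf{relaxed feasibility}), and $\tilde O(SAH^5/(\veps^2\zeta^2))$ if none is (\textbf{strict feasibility}). They concluded that a generative model brings no advantage. It is natural to read this as a general fact about tabular episodic problems, since a state that is hard to reach also has little effect on the objective. We ask whether that reading is right.

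\emph{How many samples are needed to learn under an \textbf{arbitrary trajectory-level} safety requirement, and is \textbf{online access} still as good as a \textbf{generative model}?}

We answer the first question, and the answer to the second is no. From now on the total reward and the total cost of a trajectory lie in $[0,1]$. We put $\xi=\veps$ under relaxed feasibility and $\xi=\veps\zeta$ under strict feasibility. Our contributions are the following; see also Table~\ref{tab}.
\begin{itemize}
\item With a generative model, memory is free. For every specification, $O\big((H\log A+\log\frac1{\xi\delta})/\xi^2\big)$ samples per state, action and step suffice (Theorem~\ref{thm:gen}). This number depends neither on $S$ nor on the specification, and up to logarithms it is already necessary for additive costs.
\item Online, a primal-dual algorithm learns any specification with $m$ bits of memory in $\tilde O(\min\{m+1,S,H\}\,SAH/\xi^2)$ episodes, for all $\veps\in(0,1]$ (Theorem~\ref{thm:online}). The case $m=0$ gives both sample complexity bounds of \cite{liu}.
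\item The factor $\min\{m+1,S,H\}$ cannot be avoided online (Theorem~\ref{thm:lb}). To our knowledge this is the first polynomial gap between the minimax rates of the two access models for a bounded expected objective in tabular episodic MDPs.
\item For chance constraints on additive budgets, the gap is absent with one budget and is maximal with two. If consumption is coarse, the gap grows linearly with the number of budgets.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Specification & Generative model & Online\\
\midrule
Additive reward and cost & $1$ & $1$\\
$m$ bits of memory & $1$ & $\min\{m+1,S,H\}$\\
Arbitrary & $1$ & $\min\{S,H\}$\\
\midrule
Chance constraint, one budget & $1$ & $1$\\
Chance constraint, two or more budgets & $1$ & $\min\{S,H\}$\\
Chance constraint, $d$ coarse budgets & $1$ & $\min\{d,S,H\}$\\
\bottomrule
\end{tabular}
\caption{Minimax number of transitions, in units of $SAH^2/\xi^2$ and up to logarithmic factors (Corollary~\ref{cor}). The online upper bound in the first row is due to \cite{liu}.}
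\label{tab}
\end{table}

\paragraph{Notation.}
We write $x=(s,a,h)$ for a state-action-step triple and $N=SAH$ for their number. For a distribution $P$ on states and a vector $v$, we write $Pv=\sum_sP(s)v(s)$. Functions act on vectors entrywise, and $\log$ is the natural logarithm. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $S,A,H,K,1/\xi,1/\delta$. They never hide the size of the specification.

\section{Related Work}

\paragraph{Constrained MDPs}
The closest works are \cite{vaswani,liu}. We take from them the two notions of feasibility, the tightened threshold, and the restriction of the multiplier to a grid. Earlier regret bounds for CMDPs appear in \cite{efroni}. For convex constraints on $d$ expected additive costs, \cite{yu,miryoosefi} give upper bounds with a factor $\min\{d,S\}$. Our dual update is of the approachability type used there and in \cite{agrawal}.

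\paragraph{Trajectory-level objectives}
Non-Markovian objectives are usually handled by attaching an automaton to the state. Examples are temporal logic \cite{fu}, reward machines \cite{icarte} and per-episode budgets \cite{sootla,mcmahan}. Regret bounds that exploit the product structure are given in \cite{bourel,lin}. For general trajectory-level rewards, the bounds that we know of control whole transition distributions and are at least quadratic in $S$ \cite{chatterji,lin}. Sparse sampling \cite{kearns} can handle histories with no dependence on $S$, but it uses a number of queries exponential in $H$.

\paragraph{Episodic unconstrained MDPs}
For additive rewards the minimax rate is known with a generative model \cite{li} and online \cite{azar,domingues,zhang}. For many episodes, the logarithms in the online rate were recently removed \cite{zamir}. We use the union bound over visitation profiles of Zhang, Chen, Lee and Du \cite{zhang}. Bonuses of order $1/n$ and approximate optimism come from \cite{menard,lee}, and exponential Bellman recursions from \cite{howard,odonoghue,fei}. Transitions with many hidden signs are used in lower bounds for reward-free and multi-objective learning \cite{jin,wu,ridel}. There the extra factor comes from an exponentially large family of objectives. We have a single objective, which is known in advance.

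\paragraph{Online access and simulators}
Separations are known in large state spaces \cite{jia}. In tabular models they are known for robust and average-reward criteria \cite{lu,tuynman}, under which a state can matter although it is almost never reached. Our separation needs no such states.

Our results concern a known specification and, as in \cite{liu}, a kernel that may change with the step. We do not claim the same rates for time-homogeneous kernels, and we do not require individual training episodes to be safe. The running times are polynomial in $2^m$.

\section{Problem Setup}\label{sec:setup}

The environment has state space $\cS$, action space $\cA=\{0,\dots,A-1\}$ with $A\ge2$, a fixed initial state $s_1$, and unknown transition distributions $P_x=P_{s,a,h}$ for $h\le H$. A trajectory is a sequence $\tau=(s_1,a_1,\dots,s_H,a_H)$. A \emph{specification} is a pair of known functions $R,C:(\cS\times\cA)^H\to[0,1]$. Policies may be randomized and may depend on the history. A mixture of policies draws one of them before the episode. We write $V^\pi_G=\EE^\pi[G(\tau)]$. Given a threshold $b\in[0,1]$, the problem is
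\[
V^*(b)=\max_\pi V_R^\pi\quad\text{s.t.}\quad V_C^\pi\le b .
\]
We assume that it is feasible, so the Slater constant $\zeta=b-\min_\pi V_C^\pi$ is nonnegative.

A \emph{monitor with $m$ bits of memory} consists of sets $\cQ_1=\{q_1\},\cQ_2,\dots,\cQ_{H+1}$ of size at most $2^m$, updates $q_{h+1}=\phi_h(q_h,s_h,a_h)$, and nonnegative outputs $r_h,c_h$ such that
\[
R(\tau)=\sum_{h=1}^Hr_h(q_h,s_h,a_h),\qquad C(\tau)=\sum_{h=1}^Hc_h(q_h,s_h,a_h).
\]
We discard monitor states that no sequence reaches, so $|\cQ_h|\le(SA)^H$. Every specification has a monitor, namely the one that stores the history. Ordinary CMDPs have $m=0$.

A \emph{chance constraint on $d$ budgets} is a specification with an additive reward and the cost
\[
C(\tau)=\ind{\textstyle\sum_hw^i_h(s_h,a_h)>B_i\text{ for some }i\le d},\qquad w_h^i(s,a)\in[0,1].
\]
Its monitor stores the consumption so far. The budgets are \emph{coarse} if all $w^i_h(s,a)\in\{0,\frac12,1\}$, in which case $m\le d\log_2(2H+1)$.

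An online learner plays policies $\pi^1,\dots,\pi^K$ for one episode each, and so uses $KH$ transitions. Its regret and constraint violation are
\[
\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*(b)-V_R^{\pi^k}\big),\qquad
\mathrm{CV}(K)=\Big(\sum_{k=1}^K\big(V_C^{\pi^k}-b\big)\Big)_+ .
\]
A learner with a generative model chooses triples $x$ adaptively and receives independent draws from $P_x$, at one transition each. In both models the learner has a fixed sample budget. With probability at least $1-\delta$, it must return a policy $\pi$ that meets one of the following requirements, where $\veps\in(0,1]$.

\paragraph{Relaxed feasibility:} $V_R^\pi\ge V^*(b)-\veps$ and $V_C^\pi\le b+\veps$. In this setting $\xi=\veps$.

\paragraph{Strict feasibility:} $V_R^\pi\ge V^*(b)-\veps$ and $V_C^\pi\le b$. In this setting $\zeta>0$ is known to the learner, and $\xi=\veps\zeta$.

\section{Methodology}

We first explain where the usual analysis loses. Suppose that we have $n$ samples of every $P_x$ and plan on pairs $(q,s)$. The samples at $x$ are then used with a different continuation value for each monitor state. Bernstein's inequality and a union bound give an error of about $\sqrt{m\sigma_h^2/n}$ at step $h$, where the variances $\sigma_h^2$ sum to $O(1)$. The total error is $\sqrt{mH/n}$, so this argument needs $n\approx mH/\xi^2$.

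It charges for the whole monitor state at every step. However, overfitting comes only from the agent's choices, and each action is chosen once. We follow a single exponential moment backward through the tree of histories (Lemma~\ref{lem:backward}). Averaging over the next state does not increase this moment, and choosing an action multiplies it by at most $A$. The resulting error, $\sqrt{H\log A/(2n)}$, is the one that Hoeffding's inequality gives for $A^H$ fixed hypotheses.

This argument needs about $H/\xi^2$ samples at every triple. An online learner with $N/\xi^2$ episodes may get only $1/\xi^2$, because visiting one triple can exclude all the others. That is enough for additive objectives. With memory, the agent can commit to many bits before a transition and be judged on them afterwards. It then has to learn many features of that one transition. This is the source of the lower bound.

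Both of our algorithms use a threshold $b'=b-\Delta$ and normalized Lagrangians
\[
G^\lambda=(1-\lambda)R-\lambda C,\qquad g^\lambda_h=(1-\lambda)r_h-\lambda c_h,\qquad\lambda\in[0,1].
\]
The range of $G^\lambda$ lies in $[-\lambda,1-\lambda]$, which has length one. For the online algorithm, let
\begin{equation}\label{eq:kappa}
\kappa=\min\{m\log2,\ H\log(SA),\ S\log(K+1)\}.
\end{equation}
For a chance constraint on one budget, take instead $\kappa=\log(6SK)$. Set
\[
L=\lfloor\log_2K\rfloor+1,\qquad z=\kappa+4L^2+\log\frac{6N}\delta,\qquad \eta=\min\Big\{1,\,16\sqrt{NLz/K}\Big\},
\]
and $\Lambda=\{0,1/K,\dots,1\}$. Let $n_x^k$ be the largest power of two not exceeding the number of visits to $x$ before episode $k$, or $0$ if there is no such visit. Let $\hat P^k_x$ be the empirical distribution of the first $n_x^k$ successors of $x$. Starting from $\hat V^{k,\lambda}_{H+1}=0$, define
\begin{equation}\label{eq:backup}
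\hat Q_h^{k,\lambda}(q,s,a)=\min\Big\{1-\lambda,\ g_h^\lambda(q,s,a)+\hat P^k_x\hat V_{h+1}^{k,\lambda}\big(\phi_h(q,s,a),\cdot\big)+\frac z{\eta n_x^k}\Big\}
\end{equation}
and $\hat V_h^{k,\lambda}(q,s)=\max_a\hat Q_h^{k,\lambda}(q,s,a)$. If $n_x^k=0$, the minimum is $1-\lambda$. We abbreviate $\hat V_1^{k,\lambda}(q_1,s_1)$ to $\hat V_1^{k,\lambda}$. These values give an optimistic target for the reward,
\begin{equation}\label{eq:target}
v_k=\min\Big\{1,\ \min_{\lambda\in\Lambda,\,\lambda<1}\frac{\hat V_1^{k,\lambda}+\eta/8+\lambda b'}{1-\lambda}\Big\}.
\end{equation}
After observing the trajectory $\tau_k$, the dual player takes one ascent step on the shortfall
\[
\ell_k(\lambda)=(1-\lambda)\big(v_k-R(\tau_k)\big)+\lambda\big(C(\tau_k)-b'\big).
\]

\begin{algorithm}[ht]
\caption{Online learning of a trajectory-level CMDP}\label{alg:online}
\KwIn{monitor, $K$, $\delta$, $b'$.}
$\mu_1\leftarrow0$\;
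\For{$k=1,\dots,K$}{
Compute \eqref{eq:backup} for all $\lambda\in\Lambda$, and $v_k$ from \eqref{eq:target}\;
Let $\lambda_k$ be a point of $\Lambda$ nearest to $\mu_k$\;
Play the greedy policy $\pi^k$ of $\hat Q^{k,\lambda_k}$ and observe $\tau_k$\;
$\mu_{k+1}\leftarrow$ the projection of $\mu_k+\big(\ell_k(1)-\ell_k(0)\big)/(2\sqrt K)$ onto $[0,1]$\;
}
\KwRet the uniform mixture of $\pi^1,\dots,\pi^K$\;
\end{algorithm}

With a generative model no bonus is needed. In Algorithm~\ref{alg:gen}, $\hat V^\pi_G$ denotes the expectation of $G$ under $\pi$ and the empirical kernel $\hat P$.

\begin{algorithm}[ht]
\caption{Learning a trajectory-level CMDP with a generative model}\label{alg:gen}
\KwIn{monitor, $\alpha\in(0,1]$, $\delta$, $b'$.}
$J\leftarrow\lceil1/\alpha\rceil$ and $n\leftarrow\big\lceil2\big(H\log A+\log(8(J+1)/\delta)\big)/\alpha^2\big\rceil$\;
Draw $n$ samples from every $P_x$ and form $\hat P$\;
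\For{$\lambda\in\{0,1/J,\dots,1\}$}{
Find a deterministic maximizer $\hat\pi^\lambda$ of $\hat V^\pi_{G^\lambda}$ by backward induction, breaking ties toward the smallest action\;
}
\KwRet a mixture $\pi$ of the $\hat\pi^\lambda$ maximizing $\hat V_R^\pi$ subject to $\hat V_C^\pi\le b'+4\alpha$ (any policy if none exists)\;
\end{algorithm}

\section{Main Results and Analysis}

Each theorem is proved below from lemmas whose proofs are in the appendix.

\subsection{Regret and constraint violation results}

\begin{theorem}[Regret and constraint violation of Algorithm~\ref{alg:online}]\label{thm:regret}
Let $b'=b-\Delta$ with $0\le\Delta\le\zeta$, and put $\Gamma=16\sqrt{NLzK}$. With probability at least $1-\delta$,
\[
\mathrm{Regret}(K)\le\Gamma+K\Delta/\zeta,\qquad\mathrm{CV}(K)\le(\Gamma-K\Delta)_+ ,
\]
where $0/0=0$. Here $\Gamma=\tilde O\big(\sqrt{\min\{m+1,S,H\}\,SAHK}\big)$ in general, and $\Gamma=\tilde O(\sqrt{SAHK})$ for a chance constraint on one budget.
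\end{theorem}

\begin{proof}
By Lemma~\ref{lem:slater}, it is enough to prove
\begin{equation}\label{eq:goal}
\sum_k\big(V^*(b')-V_R^{\pi^k}\big)\le\Gamma,\qquad\sum_k\big(V_C^{\pi^k}-b'\big)\le\Gamma .
\end{equation}
If $\eta=1$, then $\Gamma\ge K$ and this is immediate. Suppose that $\eta<1$.

Apply Lemma~\ref{lem:optimism} to an optimal policy for the threshold $b'$. For all $k$ and $\lambda\in\Lambda$,
\[
\hat V_1^{k,\lambda}+\eta/8\ge(1-\lambda)V^*(b')-\lambda b'.
\]
Hence $V^*(b')\le v_k\le1$. We also have $(1-\lambda)v_k-\lambda b'\le\hat V_1^{k,\lambda}+\eta/8$ on $\Lambda$. This follows from \eqref{eq:target} for $\lambda<1$ and from the last display for $\lambda=1$. Writing $G_k=G^{\lambda_k}$, we get
\[
\ell_k(\lambda_k)\le\frac\eta8+\Big(\hat V_1^{k,\lambda_k}-V_{G_k}^{\pi^k}\Big)+\Big(V_{G_k}^{\pi^k}-G_k(\tau_k)\Big).
\]
By Lemma~\ref{lem:estimation}, the middle terms sum to at most $\eta K/8+64NLz/\eta$. By the Azuma--Hoeffding inequality, each of the three sums
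\[
\sum_k\big(V_{G_k}^{\pi^k}-G_k(\tau_k)\big),\qquad\sum_k\big(R(\tau_k)-V_R^{\pi^k}\big),\qquad\sum_k\big(V_C^{\pi^k}-C(\tau_k)\big)
\]
exceeds $\sqrt{Kz/2}$ with probability at most $e^{-z}\le\delta/6$. Our choice of $\eta$ now gives
\[
\sum_k\ell_k(\lambda_k)\le8\sqrt{NLzK}+\sqrt{Kz/2}.
\]
By Lemma~\ref{lem:dual}, both $\sum_k\ell_k(0)=\sum_k(v_k-R(\tau_k))$ and $\sum_k\ell_k(1)=\sum_k(C(\tau_k)-b')$ exceed this bound by at most $3\sqrt K$. Both sums in \eqref{eq:goal} are therefore at most $8\sqrt{NLzK}+\sqrt{2Kz}+3\sqrt K\le\Gamma$. The failure probabilities add up to $\delta/6+\delta/3+3\delta/6=\delta$.
\end{proof}

\subsection{Sample complexity bounds}

In this subsection $\Delta=0$ under relaxed feasibility and $\Delta=\xi/2$ under strict feasibility. By Lemma~\ref{lem:slater}, a policy meets the relevant requirement as soon as
\begin{equation}\label{eq:accurate}
V_R^\pi\ge V^*(b')-\xi/2,\qquad V_C^\pi\le b'+\xi/2 .
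\end{equation}

\begin{theorem}[Sample complexity of Algorithm~\ref{alg:online}]\label{thm:online}
Under either notion of feasibility, and for all $\veps\in(0,1]$, Algorithm~\ref{alg:online} succeeds with probability at least $1-\delta$ after
\[
K=\tilde O\Big(\frac{\min\{m+1,S,H\}\,SAH}{\xi^2}\Big)
\]
episodes. For a chance constraint on one budget, $K=\tilde O(SAH/\xi^2)$ suffices.
\end{theorem}

\begin{proof}
Take the least $K$ with $K\ge1024NLz/\xi^2$. It has the stated order, and $\Gamma/K\le\xi/2$. Dividing \eqref{eq:goal} by $K$ gives \eqref{eq:accurate} for the uniform mixture.
\end{proof}

For per-step rewards and costs in $[0,1]$, replace $\veps$ by $\veps/H$ and $\zeta$ by $\zeta/H$. With $m=0$ this gives the two bounds of \cite{liu} quoted in the introduction.

\begin{theorem}[Sample complexity of Algorithm~\ref{alg:gen}]\label{thm:gen}
For every specification, under either notion of feasibility, and for all $\veps\in(0,1]$, Algorithm~\ref{alg:gen} with $\alpha=\xi/10$ succeeds with probability at least $1-\delta$. Its number of queries is
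\[
O\Big(\frac{SAH}{\xi^2}\Big(H\log A+\log\frac1{\xi\delta}\Big)\Big).
\]
\end{theorem}

\begin{proof}
For each grid point $\lambda$, fix a deterministic policy $\pi^\lambda$ that maximizes the true value $V^\pi_{G^\lambda}$. Both $\pi^\lambda$ and $\hat\pi^\lambda$ satisfy the hypothesis of Lemma~\ref{lem:backward}. Apply that lemma to these $2(J+1)$ policies and to the four functions $R,1-R,C,1-C$. With probability at least $1-\delta$, all these policies, and hence all their mixtures, satisfy
\[
|\hat V_R^\pi-V_R^\pi|\le\alpha,\qquad|\hat V_C^\pi-V_C^\pi|\le\alpha .
\]
Comparing $\hat\pi^\lambda$ with $\pi^\lambda$ in the empirical model shows that $V^{\hat\pi^\lambda}_{G^\lambda}\ge\max_\pi V^\pi_{G^\lambda}-2\alpha$. Define
\[
F(\lambda,\pi)=(1-\lambda)\big(V_R^\pi-V^*(b')\big)+\lambda\big(b'-V_C^\pi\big).
\]
An optimal policy for $b'$ has $F\ge0$ for all $\lambda$, so $F(\lambda,\hat\pi^\lambda)\ge-2\alpha$ on the grid. The function $F$ is $2$-Lipschitz in $\lambda$, and every $\lambda\in[0,1]$ is within $\alpha/2$ of the grid. Thus, for every $\lambda\in[0,1]$, one of the computed policies has $F\ge-3\alpha$.

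By the minimax theorem, some mixture of the computed policies has $F\ge-3\alpha$ at both $\lambda=0$ and $\lambda=1$. This mixture has $\hat V_C\le b'+4\alpha$ and $\hat V_R\ge V^*(b')-4\alpha$. The returned mixture then satisfies the same two inequalities. So its true values satisfy $V_R\ge V^*(b')-5\alpha$ and $V_C\le b'+5\alpha$, which is \eqref{eq:accurate}.
\end{proof}

\subsection{Lower bounds}

Throughout this subsection we assume
\begin{equation}\label{eq:range}
S\ge8,\qquad H\ge\max\{8,\,2\log_2(AH)\},\qquad\veps\le\tfrac1{1280},\qquad0<\zeta\le\tfrac1{16},\qquad\delta=\tfrac1{10}.
\end{equation}
The statements hold under either notion of feasibility, for instances with Slater constant $\zeta$. We write $c_0$ for a positive absolute constant and put $\gamma=640\xi\le1/2$.

\begin{theorem}[Lower bound for specifications with memory]\label{thm:lb}
Let $j$ be an integer with $1\le j\le\min\{S/8,\ \lfloor H/8\rfloor\lfloor\log_2A\rfloor\}$. There is a specification for which every successful learner needs at least
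\[
c_0\,j\,SAH/\xi^2
\]
episodes online, and at least that many queries with a generative model. It can be chosen to have any one of the following forms:
\begin{itemize}
\item[(a)] a monitor with at most $j+\log_2(AH)$ bits of memory;
\item[(b)] a chance constraint on at most $2j+2\log_2(AH)$ coarse budgets;
\item[(c)] a chance constraint on two budgets.
\end{itemize}
\end{theorem}

\begin{proof}
Appendix~\ref{app:lb} constructs kernels indexed by $\sigma\in\{0,1\}^{N'\times j}$, with $N'\ge N/48$. Lemma~\ref{lem:forms} gives the three forms of the specification. By Lemmas~\ref{lem:wrapper} and~\ref{lem:commit}, every policy determines a randomized guess of $\sigma$, and for a policy that meets the requirement the expected fraction of wrong bits satisfies $\err\le8\xi/\gamma<1/10$. A successful learner therefore has $\EE[\err]\le1/5$. By Lemma~\ref{lem:commit}, a learner with at most $N'j/(6\gamma^2)$ episodes or queries has $\EE[\err]\ge1/4$ for uniformly random $\sigma$.
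\end{proof}

\begin{theorem}[Lower bound without memory]\label{thm:lb0}
There is a specification with $m=0$, which is also a chance constraint on one coarse budget, for which every successful learner needs at least $c_0SAH^2/\xi^2$ transitions in either access model.
\end{theorem}

\begin{proof}
An episode can be simulated with $H$ queries, so it is enough to consider a generative model. Use the second construction of Appendix~\ref{app:lb}. By Lemmas~\ref{lem:wrapper} and~\ref{lem:markov}, a policy that meets the requirement has $\err\le64\xi/\gamma=1/10$. A successful learner therefore has $\EE[\err]\le1/5$. By Lemma~\ref{lem:markov}, it needs more than $\lfloor S/2\rfloor A(H-2)H/(256\gamma^2)$ queries.
\end{proof}

\begin{corollary}[The price of online access]\label{cor}
Under \eqref{eq:range}, the minimax numbers of transitions are those in Table~\ref{tab}, up to logarithmic factors. If moreover $S\ge H\log_2A$ and $\xi\ge A^{-H}$, the generative sample complexity of arbitrary specifications is $\Theta(SAH^2\log A/\xi^2)$, up to absolute constants.
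\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:online} and~\ref{thm:gen}. Theorem~\ref{thm:lb0} gives a lower bound of one unit in every cell. This also settles the online cells in which $m$ or $d$ is at most $8\log_2(AH)$. For the remaining online cells, apply Theorem~\ref{thm:lb} with the largest $j$ that the class allows, and multiply by $H$ to count transitions. For the last claim, take $j=\lfloor H/8\rfloor\lfloor\log_2A\rfloor$.
\end{proof}

Form (c) uses consumptions with $O(j+\log(AH))$ binary digits. Such precision is needed for a polynomial gap, since two budgets with $p$-digit consumptions have a monitor with $O(p+\log H)$ bits. In all three forms the unknown transitions occur after step $H/2$, so the online lower bound on transitions also holds for learners that may abandon an episode.

Theorem~\ref{thm:gen} also separates the access models for ordinary CMDPs when very high confidence is required. For additive rewards and $H$ at least a constant multiple of $\log S$, Domingues et al.\ \cite{domingues} show that online learning needs $\Omega(SAH^2\log(1/\delta)/\veps^2)$ transitions in our normalization. In Theorem~\ref{thm:gen} the term $\log(1/\delta)$ is added to $H\log A$ instead of being multiplied by $H$. At $\delta=\veps A^{-H}$ the two bounds differ by a factor $\Omega(H)$.

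\appendix

\section{Regret Analysis}

We may assume that each triple $x$ has its own infinite list of independent draws from $P_x$, and that the $i$-th visit to $x$ reads the $i$-th entry. Let $\hat P_x^{(n)}$ be the empirical distribution of the first $n$ entries. For a vector $v$, put
\[
Z(x,n,v)=n\big(\eta\hat P_x^{(n)}v-\log P_xe^{\eta v}\big),\qquad Z(x,0,v)=0 .
\]
For fixed $n$ and $v$ we have $\EE e^{Z(x,n,v)}=1$.

Let $M^\lambda_h(q)$ be the least value of $\sum_{t\ge h}g_t^\lambda$ over all sequences of states and actions, with the monitor started at $q$. It lies in $[-\lambda,1-\lambda]$. Backward induction in \eqref{eq:backup} gives
\begin{equation}\label{eq:rangeV}
M_h^\lambda(q)\le\hat V_h^{k,\lambda}(q,s)\le1-\lambda .
\end{equation}
We compare $\hat V$ with the nonrandom values defined by $\underline V^\lambda_{H+1}=0$ and
\[
\underline V_h^\lambda(q,s)=\max_a\Big\{g_h^\lambda(q,s,a)-\frac1\eta\log P_x\exp\big(-\eta\underline V^\lambda_{h+1}(\phi_h(q,s,a),\cdot)\big)\Big\}.
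\]
By dynamic programming, $\exp(-\eta\underline V_h^\lambda(q,s))$ is the minimum over policies of $\EE^\pi\exp(-\eta\sum_{t\ge h}g_t^\lambda)$, started from $(q,s)$ at step $h$. In particular $\underline V^\lambda_h\in[-\lambda,1-\lambda]$.

\begin{lemma}\label{lem:width}
Fix $x=(s,a,h)$, $n\le K$ and $\lambda$. Let $\mathcal V$ be the family $\{-\underline V^\lambda_{h+1}(q,\cdot)\}_q$, or the family $\{\hat V^{k,\lambda}_{h+1}(q,\cdot)\}_q$ computed from any fixed counts and fixed empirical kernels at the later steps. Then
\[
\EE\max_{v\in\mathcal V}e^{Z(x,n,v)}\le e^\kappa .
\]
\end{lemma}

\begin{proof}
Bounding the maximum by the sum gives $|\cQ_{h+1}|\le\min\{2^m,(SA)^H\}$. By parts (b) and (c) of Lemma~\ref{lem:facts}, we have $Z(x,n,v)\le n\KL(\hat P_x^{(n)}\|P_x)$ for all $v$, and the exponential of the right side has mean at most $(n+1)^S$. This proves the claim for $\kappa$ as in \eqref{eq:kappa}.

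For one budget, $q$ is the consumption so far. The update $\phi_h$ is increasing in $q$, and $g_h^\lambda$ is nonincreasing in $q$. By backward induction, $\hat V$ and $\underline V$ are nonincreasing in $q$. So $\mathcal V$ is totally ordered entrywise, and its entries lie in an interval of length one. Round every entry down to a multiple of $1/K$. The rounded vectors are still totally ordered, so distinct ones have distinct sums of entries. Hence there are at most $SK+1$ of them. Rounding lowers $Z$ by at most $n\eta/K\le1$. The expectation is thus at most $e(SK+1)\le6SK$.
\end{proof}

\begin{lemma}[Approximate optimism]\label{lem:optimism}
With probability at least $1-\delta/6$, we have $\hat V_1^{k,\lambda}\ge V_{G^\lambda}^\pi-\eta/8$ for all $k$, all $\lambda\in\Lambda$ and all policies $\pi$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:width} and Markov's inequality, $Z(x,n,-\underline V_{h+1}^\lambda(q,\cdot))\le z$ holds for all $x$, $1\le n\le K$, $\lambda$ and $q$, except with probability $NK(K+1)e^{\kappa-z}\le\delta/6$. For $v=\underline V_{h+1}^\lambda(q,\cdot)$ this inequality reads
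\[
\hat P_x^{(n)}v+\frac z{\eta n}\ge-\frac1\eta\log P_xe^{-\eta v}.
\]
Since $\underline V^\lambda\le1-\lambda$, backward induction in \eqref{eq:backup} gives $\hat V_h^{k,\lambda}\ge\underline V_h^\lambda$. Finally, Lemma~\ref{lem:facts}(a) gives
\[
\underline V_1^\lambda(q_1,s_1)\ge-\frac1\eta\log\EE^\pi e^{-\eta G^\lambda}\ge V^\pi_{G^\lambda}-\frac\eta8 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:profile}
For $x=(s,a,h)$, let $Z_x=\max_{k,\lambda,q}Z\big(x,n_x^k,\hat V_{h+1}^{k,\lambda}(q,\cdot)\big)_+$. With probability at least $1-\delta/6$, we have $\sum_xZ_x\le Nz$.
\end{lemma}

\begin{proof}
We use the profile argument of \cite{zhang}. A profile is a possible value $I$ of the array $(n_x^k)_{x,k}$. It is determined by the first episode, if any, at which each $n_x^k$ reaches each of $L$ powers of two. As $n_x^1=0$, there are at most $K^{NL}$ profiles.

Fix $I$, and define $Z_x^I$ like $Z_x$, using in \eqref{eq:backup} the counts of $I$ and the corresponding initial segments of the lists. The values at step $h+1$ then depend only on the lists at steps after $h$. Given those lists, the variables $Z_x^I$ at step $h$ are independent. By Lemma~\ref{lem:width}, each $e^{Z_x^I}$ has conditional mean at most $1+K(K+1)e^\kappa\le3K^2e^\kappa$. Integrating out the steps $1,2,\dots,H$ in this order gives
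\[
\EE\exp\sum_xZ_x^I\le(3K^2e^\kappa)^N .
\]
Note that $3K^{L+2}\le e^{4L^2}$. So the probability that $\sum_xZ_x^I>Nz$ for some $I$ is at most $(3K^{L+2}e^{\kappa-z})^N\le\delta/6$. For the realized profile, $Z_x^I=Z_x$.
\end{proof}

\begin{lemma}\label{lem:estimation}
With probability at least $1-\delta/3$,
\[
\sum_{k=1}^K\Big(\hat V_1^{k,\lambda_k}-V^{\pi^k}_{G^{\lambda_k}}\Big)\le\frac{\eta K}8+\frac{64NLz}\eta .
\]
\end{lemma}

\begin{proof}
Fix $k$, put $\lambda=\lambda_k$, and let $\EE_k$ denote expectation given the earlier episodes. Along episode $k$, write $x_h=(s_h,a_h,h)$, $g_h=g_h^\lambda(q_h,s_h,a_h)$ and $v^{h}=\hat V^{k,\lambda}_{h+1}(q_{h+1},\cdot)$. Define
\[
\beta_h^k=\min\Big\{1,\ \frac{z+Z(x_h,n^k_{x_h},v^h)_+}{\eta\,n_{x_h}^k}\Big\},
\]
with $\beta_h^k=1$ if $n^k_{x_h}=0$. This is determined by the earlier episodes and by $(q_h,s_h,a_h)$. We claim that
\begin{equation}\label{eq:step}
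\hat V_h^{k,\lambda}(q_h,s_h)\le g_h+\beta_h^k+\frac1\eta\log P_{x_h}e^{\eta v^h}.
\end{equation}
If $\beta_h^k<1$, this follows from \eqref{eq:backup} and the definition of $Z$, because $a_h$ is greedy. If $\beta_h^k=1$, it follows from \eqref{eq:rangeV}, because $g_h+M^\lambda_{h+1}(q_{h+1})\ge-\lambda$.

Let $W_h=\lambda+\sum_{t<h}g_t+\hat V_h^{k,\lambda}(q_h,s_h)$. By \eqref{eq:rangeV} we have $0\le W_h\le2$, and $W_{H+1}=\lambda+G^\lambda(\tau_k)\in[0,1]$. By \eqref{eq:step}, the mean of $e^{\eta W_{h+1}}$ given everything up to $a_h$ is at least
\[
e^{\eta(W_h-\beta_h^k)}\ge e^{\eta W_h}-8\eta\beta_h^k ,
\]
where we used $e^{\eta W_h}\le e^2\le8$. Put $Y_k=\sum_h\beta_h^k$. Summing over $h$ gives $e^{\eta W_1}\le\EE_ke^{\eta W_{H+1}}+8\eta\,\EE_kY_k$. We take logarithms, using $\log(y+y')\le\log y+y'$ for $y\ge1$ and $y'\ge0$. Lemma~\ref{lem:facts}(a) then yields
\begin{equation}\label{eq:episode}
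\hat V_1^{k,\lambda}-V_{G^\lambda}^{\pi^k}\le\eta/8+8\,\EE_kY_k .
\end{equation}

A triple is visited at most once in an episode. So it is visited at most once with $n_x^k=0$, and at most $n$ times with $n_x^k=n$, for each of $L$ powers of two $n$. By Lemma~\ref{lem:profile},
\[
\sum_kY_k\le N+\frac L\eta\sum_x(z+Z_x)\le\frac{3NLz}\eta .
\]
Since $0\le Y_k\le H\le N$, Lemma~\ref{lem:lower-tail} gives $\sum_k\EE_kY_k\le2\sum_kY_k+2Hz\le8NLz/\eta$, except with a further probability $e^{-z}\le\delta/6$. Summing \eqref{eq:episode} over $k$ completes the proof.
\end{proof}

\section{Primal-dual Optimization Analysis}

\begin{lemma}\label{lem:dual}
If all $v_k$ lie in $[0,1]$, then $\sum_k\ell_k(\lambda)\le\sum_k\ell_k(\lambda_k)+3\sqrt K$ for every $\lambda\in[0,1]$.
\end{lemma}

\begin{proof}
The function $\ell_k$ is affine, with slope $\nabla_k=\ell_k(1)-\ell_k(0)\in[-2,2]$. Projection does not increase distances, so
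\[
(\mu_{k+1}-\lambda)^2\le(\mu_k-\lambda)^2-\frac{\nabla_k(\lambda-\mu_k)}{\sqrt K}+\frac1K .
\]
Summing over $k$ gives $\sum_k\nabla_k(\lambda-\mu_k)\le2\sqrt K$. Since $|\lambda_k-\mu_k|\le1/(2K)$, replacing $\mu_k$ by $\lambda_k$ changes this sum by at most one.
\end{proof}

\begin{lemma}\label{lem:slater}
If $0<\Delta\le\zeta$, the threshold $b-\Delta$ is feasible and $V^*(b-\Delta)\ge V^*(b)-\Delta/\zeta$.
\end{lemma}

\begin{proof}
As in \cite{vaswani,liu}, play a policy of least cost with probability $\Delta/\zeta$, and otherwise an optimal policy for $b$. The cost is at most $b-\Delta$, and the reward is at least $(1-\Delta/\zeta)V^*(b)$.
\end{proof}

\section{Generative Model Analysis}

\begin{lemma}[Evaluation of backward policies]\label{lem:backward}
Let $\hat P$ be built from $n$ independent samples per triple. Let $\hat\pi$ be a deterministic history-dependent policy whose decision rule at each step $h$ is a function of the samples at steps $h,\dots,H$. For every fixed function $G$ from trajectories to $[0,1]$, with probability at least $1-\delta$,
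\[
\hat V_G^{\hat\pi}-V_G^{\hat\pi}\le\sqrt{\frac{H\log A+\log(1/\delta)}{2n}}+\frac1n .
\]
\end{lemma}

\begin{proof}
Put $\iota=H\log A+\log(1/\delta)$ and $t=\sqrt{8\iota/n}$. Let $u$ be any initial segment of a sequence $(s_1,a_1,\dots,a_H,s_{H+1})$, ending in a state or in an action. Let $\EE_u$ and $\hat\EE_u$ denote expectation over the continuation of $u$ by $\hat\pi$, under $P$ and under $\hat P$ respectively, with the samples held fixed. Define the following functions of the samples:
\[
\hat U(u)=\exp\big(t\,\hat\EE_uG\big),\qquad U(u)=\EE_ue^{tG},\qquad\Phi(u)=\frac{\hat U(u)^n}{U(u)^{n-1}} .
\]
We show by backward induction that every fixed $u$ ending in a state $s_h$ satisfies
\begin{equation}\label{eq:potential}
\EE\,\Phi(u)\le e^tA^{H+1-h}.
\end{equation}
For $h=H+1$ we have $\Phi(u)=e^{tG}\le e^t$.

Let $h\le H$, fix an action $a$, and let $s'_1,\dots,s'_n$ be the samples at $x=(s_h,a,h)$. Then
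\[
\hat U(u,a)^n=\prod_{i=1}^n\hat U(u,a,s_i'),\qquad U(u,a)=P_xU(u,a,\cdot).
\]
By the hypothesis on $\hat\pi$, the vectors $\hat U(u,a,\cdot)$ and $U(u,a,\cdot)$ are functions of the samples at steps after $h$. Conditioning on those samples and applying H\"older's inequality gives
\[
\EE\big[\Phi(u,a)\,\big|\,\text{steps after }h\big]=\frac{\big(P_x\hat U(u,a,\cdot)\big)^n}{\big(P_xU(u,a,\cdot)\big)^{n-1}}\le P_x\Phi(u,a,\cdot).
\]
As $P_x$ is not random, the induction hypothesis gives $\EE\,\Phi(u,a)\le e^tA^{H-h}$. Whichever action $\hat\pi$ selects at $u$, we have $\Phi(u)\le\sum_a\Phi(u,a)$. This proves \eqref{eq:potential}.

At $u=(s_1)$ we have $U\ge1$, so $(\hat U/U)^n\le\Phi$. By Markov's inequality, with probability at least $1-\delta$,
\[
n\big(t\hat V_G^{\hat\pi}-\log U(s_1)\big)\le t+\iota .
\]
For every value of the samples, Lemma~\ref{lem:facts}(a) gives $\log U(s_1)\le tV_G^{\hat\pi}+t^2/8$. Hence
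\[
\hat V_G^{\hat\pi}-V_G^{\hat\pi}\le\frac t8+\frac\iota{tn}+\frac1n=\sqrt{\frac\iota{2n}}+\frac1n .\qedhere
\]
\end{proof}

\section{Lower Bound Analysis}\label{app:lb}

We assume \eqref{eq:range} and recall that $\gamma=640\xi\le1/2$. Both constructions have $S'=\lfloor S/2\rfloor$ states called \emph{sites}, one of which is $s_1$, and two absorbing states \textsf{good} and \textsf{bad}. Unless we say otherwise, a transition leaves the state unchanged. The cost $C$ is the indicator of an event called failure.

The constructions share their first step, and the reward is $R=\ind{a_1\ne0}$. Any action $a_1\neq0$ \emph{accepts} a task. The least failure probability in that task is a known number $f\ge1/8$. The action $a_1=0$ declines it. It leads to \textsf{bad}, which means failure, with probability $f-2\zeta$, and otherwise to \textsf{good}, which means no failure. We set $b=f-\zeta$.

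\begin{lemma}\label{lem:wrapper}
The Slater constant is $\zeta$. A policy that meets the relaxed or the strict requirement accepts with probability at least $1/4$. Given that it accepts, it fails with probability at most $f+8\xi$.
\end{lemma}

\begin{proof}
Suppose that a policy accepts with probability $\nu$ and then fails with probability $f+\chi$, where $\chi\ge0$. Then
\[
V_R=\nu,\qquad V_C-b=(2\nu-1)\zeta+\nu\chi .
\]
So the least cost is $b-\zeta$, and $V^*(b)=1/2$. Either requirement forces $\nu\ge1/2-\veps\ge1/4$. The relaxed one gives $\nu\chi\le\veps+2\veps\zeta$, and the strict one gives $\nu\chi\le2\veps\zeta$. In both cases $\nu\chi\le2\xi$.
\end{proof}

\paragraph{The construction with memory.}
Let $H_0=\lfloor H/8\rfloor$. Let $T$ and $A'$ be the largest powers of two not exceeding $H/4$ and $A-1$, and put $p=\log_2(TA')$. Then $p+2\le\log_2(AH)\le H/2$. Add $2j$ absorbing \emph{outcome} states $(i,y)$, with $1\le i\le j$ and $y\in\{0,1\}$. This uses $S'+2j+2\le S$ states. An accepted task has four disjoint phases.
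\begin{enumerate}
\item \emph{Request.} The states $s_2,\dots,s_{p+1}$ are independent fair bits, represented by two sites. They encode one of the $T$ service steps below and one of the actions $1,\dots,A'$. The state $s_{p+2}$ is a uniformly random site. The site, action and step form the \emph{requested triple}.
\item \emph{Commitment.} This phase consists of the $H_0$ steps starting at $p+2$. Each action spells its lowest $\lfloor\log_2A\rfloor$ binary digits. The first $j$ digits spelled form $\theta\in\{0,1\}^j$.
\item \emph{Service.} This phase consists of the $T$ steps ending at $H-H_0$. A \emph{service triple} is a site, an action in $\{1,\dots,A'\}$ and one of these steps. There are $N'=S'A'T\ge N/48$ of them. Each has a hidden vector $\sigma_x\in\{0,1\}^j$, and leads to an outcome state with probabilities
\[
P_x(i,y)=\frac{1+\gamma}{2j}\ \text{ if }y=\sigma_{x,i},\qquad P_x(i,y)=\frac{1-\gamma}{2j}\ \text{ otherwise}.
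\]
\item \emph{Return.} The actions of the last $H_0$ steps spell $\theta'\in\{0,1\}^j$ in the same way.
\end{enumerate}
An episode uses at most one service triple. The task succeeds if the agent uses the requested triple, the outcome $(i,y)$ satisfies $y=\theta_i$, and $\theta'$ agrees with $\theta$ outside coordinate $i$. Otherwise it fails.

\begin{lemma}\label{lem:forms}
There are specifications of each of the forms (a), (b), (c) of Theorem~\ref{thm:lb} that agree with this one on all trajectories of positive probability.
\end{lemma}

\begin{proof}
We use $D=1+p+j$ counters, which start at zero.
\begin{itemize}
\item One counter gains $1$ at step $1$. It loses $1$ when a service triple is used, or at step $2$ if the state is \textsf{good}.
\item Each of $p$ counters gains one bit of the request. When a service triple is used, it loses the corresponding bit of the code of that triple's step and action.
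\item For each $i\le j$, a counter gains $\theta_i$ when that digit is spelled. When $\theta'_i$ is spelled, it loses $y$ if the current state is $(i,y)$, and otherwise it loses $\theta'_i$.
\end{itemize}
The last two groups do not change in the states \textsf{good} and \textsf{bad}. The change $e_h^l\in\{-1,0,1\}$ of counter $l$ at step $h$ is a function of $(s_h,a_h)$. On a trajectory of positive probability, each counter has at most one gain, followed by at most one loss. There is no failure exactly when all counters end at zero.

For (a), store the counters, and move to an absorbing failure state if one leaves $\{0,1\}$. Output the cost at step $H$. This takes $2^D+1$ monitor states, and $D+1\le j+\log_2(AH)$.

For (b), give each counter two budgets, with consumptions $(1\pm e_h^l)/2$ and limits $H/2$. Both are respected exactly when the counter ends at zero.

For (c), do the same with the single sequence $e_h=\sum_{l=1}^D2^{-l}e_h^l\in(-1,1)$. The final counters lie in $\{-1,0,1\}$, and the first nonzero one outweighs all later ones. So $\sum_he_h=0$ exactly when all of them vanish.
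\end{proof}

Given a policy, draw a guess $\hat\sigma_x$ from the law of $\theta$, conditional on acceptance and on the request $x$. If the policy never accepts, guess arbitrarily. This law does not depend on $\sigma$, because commitment precedes service. Let $\err$ be the expected fraction of the $N'j$ bits that are guessed wrongly.

\begin{lemma}\label{lem:commit}
In this construction $f=(1-\gamma)/2$. A policy that accepts fails with conditional probability at least $f+\gamma\cdot\err$. For uniformly random $\sigma$, the output of a learner with $K\le N'j/(6\gamma^2)$ episodes or queries has $\EE[\err]\ge1/4$.
\end{lemma}

\begin{proof}
Given the request $x$ and the commitment $\theta$, the success probability is at most
\[
\sum_{i=1}^jP_x(i,\theta_i)=\frac{1+\gamma}2-\frac\gamma j\sum_{i=1}^j\ind{\theta_i\ne\sigma_{x,i}} .
\]
Equality holds if the agent uses $x$ and returns $\theta'=\theta$. The request is uniform, so the first two claims follow.

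For the last claim we use Assouad's method. Let $\PP_\sigma$ be the law of the learner's data and guesses. Let $\sigma^{x,i}$ be $\sigma$ with bit $(x,i)$ flipped, and let $n_x$ count the draws from $P_x$. In both access models, $\sum_xn_x\le K$ over the service triples. By Lemma~\ref{lem:facts}(d),
\[
\KL(\PP_\sigma\|\PP_{\sigma^{x,i}})=\EE_\sigma[n_x]\,\frac\gamma j\log\frac{1+\gamma}{1-\gamma}\le\frac{3\gamma^2}j\,\EE_\sigma[n_x].
\]
The average of this over $\sigma,x,i$ is at most $3\gamma^2K/(N'j)\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. The probabilities of a wrong guess of bit $(x,i)$ under $\sigma$ and under $\sigma^{x,i}$ sum to at least one minus that distance. Averaging gives $\EE[\err]\ge1/4$.
\end{proof}

\paragraph{The construction without memory.}
An accepted task starts at a uniformly random site. Each site $s$ and step $2\le h\le H-1$ have a hidden action $\sigma_{s,h}$. From there, action $a$ leads to a uniformly random site with probability $1-1/H$. It leads to \textsf{good} and \textsf{bad} with respective probabilities
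\[
\frac{1+\gamma\ind{a=\sigma_{s,h}}}{2H},\qquad\frac{1-\gamma\ind{a=\sigma_{s,h}}}{2H}.
\]
Failure means $s_H=\textsf{bad}$. This cost is additive, and it is also a chance constraint on one coarse budget with limit zero.

Given a policy, draw a guess of $\sigma_{s,h}$ from the law of $a_h$, conditional on acceptance and on $s_h=s$. Again guess arbitrarily if the policy never accepts. This law does not depend on $\sigma$, since the transition probabilities between sites do not. Let $\err$ be the expected fraction of wrong guesses.

\begin{lemma}\label{lem:markov}
In this construction $f\ge1/8$, and $f$ does not depend on $\sigma$. A policy that accepts fails with conditional probability at least $f+\gamma\cdot\err/8$. For uniformly random $\sigma$, the output of a learner with at most $S'A(H-2)H/(256\gamma^2)$ queries has $\EE[\err]\ge1/4$.
\end{lemma}

\begin{proof}
An accepted task leaves the sites at step $h$ with probability $\rho_h=(1-1/H)^{h-2}/H\ge1/(eH)$. Its failure probability is
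\[
\sum_{h=2}^{H-1}\frac{\rho_h}2\Big(1-\gamma\,\PP\big(a_h=\sigma_{s_h,h}\mid s_h\text{ is a site}\big)\Big).
\]
Since $H\ge8$, we have $\sum_h\rho_h\ge1-e^{-3/4}>1/2$. So $f=\frac{1-\gamma}2\sum_h\rho_h\ge1/8$. The excess over $f$ is at least $\frac{\gamma(H-2)}{2eH}\err\ge\gamma\cdot\err/8$.

The last claim follows the bandit argument of \cite{auer}. Fix $(s,h)$ and all other hidden actions, and put $n_0=AH/(32\gamma^2)$. Modify the learner so that it stops, with no guess, when it is about to exceed $n_0$ queries at $(s,h)$. Let $\PP_a$ be the law of this modified learner when $\sigma_{s,h}=a$, and let $\PP_\varnothing$ be its law when no action at $(s,h)$ is favoured. Let $n_a$ count the queries to $(s,a,h)$. Then
\[
\KL(\PP_\varnothing\|\PP_a)=\frac{\EE_\varnothing[n_a]}{2H}\log\frac1{1-\gamma^2}\le\frac{\gamma^2}H\,\EE_\varnothing[n_a].
\]
By Pinsker's and Jensen's inequalities,
\[
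\frac1A\sum_a\PP_a(\text{the guess is }a)\le\frac1A+\sqrt{\frac{\gamma^2n_0}{2AH}}\le\frac58 .
\]
The original learner is correct with probability at most $5/8$ plus the probability that it makes more than $n_0$ queries at $(s,h)$. Its total budget is at most $S'(H-2)n_0/8$, so the latter probability averages at most $1/8$ over $(s,h)$. Hence $\EE[\err]\ge1/4$.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}[Standard facts]\label{lem:facts}\leavevmode
\begin{itemize}
\item[(a)] (Hoeffding's lemma.) If $X$ lies in an interval of length one, then $\log\EE e^{tX}\le t\,\EE X+t^2/8$ for all real $t$.
\item[(b)] (Donsker--Varadhan.) For distributions $P,Q$ on $\cS$ and any vector $v$, we have $Qv-\log Pe^v\le\KL(Q\|P)$.
\item[(c)] (Method of types.) The empirical distribution of $n$ independent draws from $P$ has at most $(n+1)^S$ possible values. It equals $Q$ with probability at most $e^{-n\KL(Q\|P)}$.
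\item[(d)] (Chain rule and Pinsker's inequality.) Let $\PP$ and $\PP'$ be the laws of a learner with a finite budget under kernels $P$ and $P'$, and let $n_x$ count its draws at $x$. Then $\KL(\PP\|\PP')=\sum_x\EE[n_x]\KL(P_x\|P'_x)$, with the expectation under $\PP$. Their total variation distance is at most $\sqrt{\KL(\PP\|\PP')/2}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:lower-tail}
Let $Y_1,\dots,Y_K\in[0,H]$ be adapted to a filtration, and let $\EE_k$ denote expectation given the past. For any $z>0$, with probability at least $1-e^{-z}$, we have $\sum_k\EE_kY_k\le2\sum_kY_k+2Hz$.
\end{lemma}

\begin{proof}
Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\EE_ke^{-Y_k/H}\le e^{-\EE_kY_k/(2H)}$. So $\exp\sum_k\big(\EE_kY_k/(2H)-Y_k/H\big)$ has mean at most one, and Markov's inequality gives the claim.
\end{proof}

\end{document}
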